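# The Limits of Spectrum-Revealing Cholesky Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pivoted Cholesky factorization is a standard way to approximate a kernel matrix and its leading eigenvalues. We determine, for every spectrum, how much of it $m$ pivots can be guaranteed to reveal. The answer is given by the roots of two explicit polynomials, one for the approximation and one for the Schur complement. Each root can be matched on every matrix with that spectrum. When the eigenvectors are random, no pivot set beats the roots by more than $O(m^{2/3}\log^{1/3}(en/m))$ positions. We deduce the asymptotically exact number of pivots needed for a given 2-norm error, and attain it with one elimination sweep. We also show that the factor of order $kn$ in the singular value bound of spectrum-revealing Cholesky factorization can be replaced by its square root.

## I. Introduction

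### A. Kernel matrices and Cholesky pivots

Large kernel matrices are often replaced by a partial Cholesky factorization $A\approx LL^T$. The pivots are the training samples that represent the data, and they determine the quality of the approximation.

Xiao and Gu [1] asked what the choice of pivots alone can achieve. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $A$. Their spectrum-revealing Cholesky factorization (SRCH) uses $k$ pivots and guarantees, in particular,

$$\|A-LL^T\|_2\le\tau\lambda_{k+1},\qquad \sigma_j^2(L)\ge\frac{\lambda_j}{1+\tau}\quad(j\le k).\tag{1}$$

Here $\tau\le g(k+1)(n-k)$ for a parameter $g>1$. These bounds leave open whether other pivots can do much better, and how the answer depends on the spectrum.

### B. Earlier work

Pivots of nearly maximal local volume are necessary and sufficient for revealing rank up to polynomial factors [2]. Volume sampling gives a trace error that depends only on the spectrum [3], [4]. Matching lower bounds are known for specially constructed spectra [4], [5]. Randomly pivoted Cholesky approaches these trace bounds at low cost [6]. The order of the best 2-norm error is known from sampling theory [7], [8].

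The closest upper bounds come from interlacing polynomials [9]. Ravichandran [10] compared principal submatrices with derivatives of the characteristic polynomial. Cai, Xu and Xu [11] used interlacing to bound the 2-norm error of column selection by the number called $s_1$ below.

Repeated differentiation and random compression are known to give the same limiting eigenvalue distribution, for bounded spectra and $m$ proportional to $n$ [12], [13]. Existing concentration results do not turn this into a lower bound for every spectrum. The bounds of [14] are relative to the width of the spectrum, which hides the small eigenvalues of a kernel matrix. Those of [15] concern most submatrices, whereas a lower bound must cover all of them.

### C. Our Contributions

**A law for every spectrum:** Theorems 1 and 2 determine the best guarantee for each singular value of $L$ and each eigenvalue of the Schur complement. They are exact up to an index shift, which is $o(m)$ when $\log n=o(m)$. In this sense, the best $m$ pivots on the worst matrix are exactly as good as $m$ Gaussian test vectors. It also follows that volume sampling is asymptotically optimal in trace norm for every spectrum.

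**The number of pivots for a given error:** Theorem 3 reaches 2-norm error $\theta$ with at most

$$D(\theta)=\inf_{0<v<1}\ \sum_{i=1}^n\frac{\lambda_i}{v\theta+(1-v)\lambda_i}\tag{2}$$

pivots. Theorem 4 shows that this count is asymptotically exact when many eigenvalues lie well above $\theta$.

**The optimal spectrum-revealing factor:** Theorem 5 gives one set of $k$ pivots that satisfies the norm bound in (1) and

$$\sigma_j^2(L)\ge\frac{2\lambda_j}{1+\sqrt{1+k(n-k)}}\qquad\text{for all } j\le k.$$

With proportional oversampling and $\log n\ll m\ll n$, the best possible factor is asymptotic to $\sqrt n/(2(\sqrt m-\sqrt k))$.

All of these results come from counting the positive eigenvalues of a principal submatrix of an indefinite matrix. The main new tool is a concentration inequality for this count that is uniform over all spectra.

### D. Paper Summary

Section II fixes notation and lists standard facts. Section III contains the algorithms, theorems and proofs. Section IV works out examples, and Section V states what remains open.

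## II. The Setup and Background

### A. Notation

Throughout, $A\in\mathbb R^{n\times n}$ is symmetric positive definite with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, and $1\le m<n$. We put $\Lambda=\operatorname{diag}(\lambda_i)$ and $T_k=\sum_{i>k}\lambda_i$.

For a symmetric matrix $H$, we write $H_J$ for a principal submatrix and $H_{-i}$ for $H$ with row and column $i$ deleted. Its characteristic polynomial is $\chi_H$, and its number of positive eigenvalues is $n_+(H)$. The $r$th elementary symmetric function of its eigenvalues is $e_r(H)$.

A pivot set $J$ gives the approximation $L_JL_J^T=A(:,J)A_J^{-1}A(J,:)$ and the Schur complement

$$S_J=\big((A^{-1})_{J^c}\big)^{-1}.$$

Define

$$P(x)=\sum_{|I|=m}\prod_{i\in I}\lambda_i(x-\lambda_i),\qquad Q(x)=\sum_{|I|=m}\prod_{i\in I}\lambda_i\prod_{i\notin I}(x-\lambda_i).$$

Lemma 2 shows that all their roots are positive reals. We call them $\ell_1\ge\dots\ge\ell_m$ and $s_1\ge\dots\ge s_{n-m}$, respectively. Both sequences are extended by $+\infty$ to the left and by $0$ to the right.

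### B. Inertia and real-rooted polynomials

We use the following standard facts. For (c)–(e), see [9], [10], [16].

(a) For symmetric $Y$ and $Z$, $n_+(Y+Z)\le n_+(Y)+n_+(Z)$.

(b) If $H_J$ is nonsingular, the inertia of $H$ is the sum of the inertias of $H_J$ and its Schur complement. If $H$ is also nonsingular, this Schur complement is the inverse of $(H^{-1})_{J^c}$.

(c) We have $\chi_H'=\sum_i\chi_{H_{-i}}$, and each summand interlaces $\chi_H$.

(d) Differentiation preserves real-rootedness and interlacing. Each ordered root of $p'$ is nondecreasing in the roots of $p$. Consequently, moving the roots of $p$ by at most $\delta$ moves the ordered roots of every derivative by at most $\delta$.

(e) Suppose that polynomials of equal degree, with positive leading coefficients, all interlace one polynomial. Then the $j$th root of their sum lies between the smallest and the largest of their $j$th roots.

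## III. New algorithms and main results

### A. What $m$ pivots can reveal

**Theorem 1.** *For every $A$,*

$$\max_{|J|=m}\sigma_j^2(L_J)\ge\ell_j\quad(1\le j\le m),\qquad \min_{|J|=m}\lambda_j(S_J)\le s_j\quad(1\le j\le n-m).$$

The second inequality is a direct application of the method of [9], [10], and its case $j=1$ is in [11]. The first requires a reduction to an indefinite matrix.

For a symmetric $H$ of order $N\ge d$, let $\nu_d(H)$ be the number of positive roots of $\chi_H^{(N-d)}$. Descartes' rule is exact for real-rooted polynomials. Hence $\nu_d(H)$ is the number of sign changes in

$$1,\ -e_1(H),\ e_2(H),\ \dots,\ (-1)^de_d(H).$$

The next lemma is the argument of [10], stated for inertia.

**Lemma 1.** $\displaystyle\min_{|K|=d}n_+(H_K)\le\nu_d(H)\le\max_{|K|=d}n_+(H_K)$.

*Proof.* If $N=d$, then $\nu_d=n_+$. If $N>d$, facts (c) and (d) write $\chi_H^{(N-d)}$ as the sum of the polynomials $\chi_{H_{-i}}^{(N-1-d)}$, which all interlace $\chi_H^{(N-1-d)}$. Apply (e) to the roots with indices $\nu_d(H)$ and $\nu_d(H)+1$, when they exist. This gives

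$$\min_i\nu_d(H_{-i})\le\nu_d(H)\le\max_i\nu_d(H_{-i}).\tag{3}$$

The lemma follows by induction on $N$. ∎

For $\theta>0$, put

$$B_\theta=A^2-\theta A,\qquad C_\theta=A^{-1}-\theta^{-1}I.$$

The numbers $\sigma_j^2(L_J)$ are the eigenvalues of the definite pencil $((A^2)_J,A_J)$. Therefore

$$\#\{j:\sigma_j^2(L_J)>\theta\}=n_+((B_\theta)_J),\qquad \#\{j:\lambda_j(S_J)<\theta\}=n_+((C_\theta)_{J^c}).\tag{4}$$

**Lemma 2.** *All roots of $P$ and $Q$ are positive reals. If $\theta>0$ is not a root of $P$, then*

$$\nu_m(B_\theta)=\#\{1\le j\le m:\ell_j>\theta\},\qquad \nu_{n-m}(C_\theta)=\#\{1\le j\le n-m:s_j<\theta\}.$$

*Proof.* Let $p(y)=\prod_i(1-\lambda_iy)$, which is a multiple of $\chi_{A^{-1}}$. Then

$$p^{(m)}(y)=(-1)^m\,m!\,y^{n-m}Q(1/y).\tag{5}$$

So the roots of $p^{(m)}$ are the numbers $1/s_j$. This proves the claims about $Q$ and $C_\theta$.

Now let $q_\theta=\chi_{B_\theta}^{(n-m)}$ and $f(\theta)=\nu_m(B_\theta)$. We have $f=m$ for $\theta<\lambda_n$ and $f=0$ for $\theta>\lambda_1$. Also $q_\theta(0)=(n-m)!\,P(\theta)$, so $f$ can jump only at roots of $P$.

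Suppose exactly $r$ roots of $q_{\theta_0}$ vanish. Then $f$ jumps by at most $r$ across $\theta_0$. By (d), the roots of $q_\theta$ are Lipschitz in $\theta$, so $P(\theta)=O(|\theta-\theta_0|^r)$. Each jump is therefore at most the multiplicity of the corresponding root of $P$.

The total drop of $f$ is $m=\deg P$. It follows that all roots of $P$ lie in $[\lambda_n,\lambda_1]$, and that $f$ drops by exactly the multiplicity at each of them. ∎

*Proof of Theorem 1.* Combine (4) with Lemmas 1 and 2, and let $\theta\uparrow\ell_j$ or $\theta\downarrow s_j$. ∎

By (3), the following procedure returns a set $K$ with $n_+(H_K)\ge\nu_d(H)$.

**Algorithm 1: Selection by sign counting**

> **Inputs:** Symmetric $H$ of order $n$; target size $d$.
>
> **Initialize:** $K=\{1,\dots,n\}$.
>
> **While** $|K|>d$, delete an index $i$ that maximizes $\nu_d(H_{K\setminus\{i\}})$.
>
> **Output:** $K$.

To reveal eigenvalues above $\theta$, use $(H,d)=(B_\theta,m)$ and $J=K$. To reduce the Schur complement, use $(C_\theta,n-m)$ and $J=K^c$.

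**Complexity analysis:** If $H=W\operatorname{diag}(h)W^T$, then $\chi_{H_{-i}}(x)=\sum_aW_{ia}^2\chi_H(x)/(x-h_a)$. One step thus needs one eigendecomposition and $O(n^3)$ further operations. With the usual cubic count for an eigendecomposition, the total is $O(n^4)$.

### B. What no $m$ pivots can reveal

Put

$$\Delta=\big\lfloor176\,m^{2/3}\log^{1/3}(en/m)\big\rfloor.$$

We have not optimized the constant.

**Theorem 2.** *Let $\Lambda$ be any positive spectrum, and let $A=U^T\Lambda U$ with $U$ a Haar orthogonal matrix. With probability at least $1-1/n$, for all $m$, all pivot sets $J$ of size $m$ and all $j$,*

$$\ell_{j+\Delta}\le\sigma_j^2(L_J)\le\ell_{j-\Delta},\qquad s_{j+\Delta}\le\lambda_j(S_J)\le s_{j-\Delta}.\tag{6}$$

Together with Theorem 1, this gives the main result. As $A$ ranges over the matrices with spectrum $\Lambda$,

$$\ell_j\le\min_A\max_J\sigma_j^2(L_J)\le\ell_{j-\Delta},\qquad s_{j+\Delta}\le\max_A\min_J\lambda_j(S_J)\le s_j.$$

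The proof needs a tail bound that survives a union bound over all pivot sets and does not depend on the spectrum.

**Lemma 3.** *Let $H$ be any nonsingular symmetric matrix of order $n$. Let $X\in\mathbb R^{n\times m}$ have independent $\mathcal N(0,1/m)$ entries, and let $\mu$ be a median of $n_+(X^THX)$. For $t\ge m^{1/4}$,*

$$\Pr\big\{|n_+(X^THX)-\mu|>44(mt^2)^{1/3}\big\}\le2e^{-t^2/2}.$$

The proof uses standard Gaussian tools [17], [18]. The additional idea is that inertia is unchanged when $H$ is rescaled. We choose the scale to balance two blocks of a resolvent.

*Proof.* Set $\eta=(t/m)^{2/3}$, so that $m\eta^2\ge1$. For $\rho\ge0$, define

$$M(X)=\begin{pmatrix}-\rho H^{-1}&X\\X^T&0\end{pmatrix},\qquad R=(M-\mathrm i\eta I)^{-1}=\begin{pmatrix}R_{11}&R_{12}\\R_{21}&R_{22}\end{pmatrix}.$$

For $\rho>0$, fact (b) gives

$$n_+(M)=n_+(-H)+n_+(X^THX).\tag{7}$$

The matrix $R$ is complex symmetric, and $\|R\|_2\le1/\eta$. Put $g_r=m^{-1}\operatorname{tr}R_{rr}$ for $r=1,2$. Both numbers have positive imaginary part.

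*Step 1: a bound at every scale.* The lower right block of $(M-\mathrm i\eta I)R=I$ is

$$X^TR_{12}-\mathrm i\eta R_{22}=I.$$

We also have

$$\frac{\partial (R_{12})_{ab}}{\partial X_{ab}}=-(R_{11})_{aa}(R_{22})_{bb}-(R_{12})_{ab}^2.$$

Taking the trace and applying Gaussian integration by parts gives

$$\mathbb E[(g_1+\mathrm i\eta)g_2]=-1-m^{-2}\,\mathbb E\sum_{a,b}(R_{12})_{ab}^2.$$

Since $\|R_{12}\|_F^2\le m/\eta^2$, the right side has modulus at most $2$.

Let $\Pi_r$ be the coordinate projector onto block $r$. The gradient of $g_r$ in $X$ is $-(2/m)(R\Pi_rR)_{12}$. This matrix has $m$ columns, so its squared Frobenius norm is at most $4/(m\eta^4)$. The Gaussian Poincaré inequality gives

$$\mathbb E|g_r-\mathbb Eg_r|^2\le\frac4{m^2\eta^4}\le4.$$

By Cauchy–Schwarz, for every $\rho$,

$$(\operatorname{Im}\mathbb Eg_1)(\operatorname{Im}\mathbb Eg_2)\le|\mathbb Eg_1+\mathrm i\eta|\,|\mathbb Eg_2|\le6.\tag{8}$$

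*Step 2: the choice of scale.* At $\rho=0$, subtract the traces of the two diagonal blocks of $(M-\mathrm i\eta I)R=I$. The result is

$$g_1-g_2=\frac{\mathrm i(n-m)}{m\eta}.$$

As $\rho\to\infty$, we have $g_1\to0$ and $g_2\to\mathrm i/\eta$, pointwise and boundedly. By continuity, some deterministic $\rho>0$ makes the two factors on the left of (8) equal. Fix this $\rho$. Both factors are then at most $\sqrt6$.

Let $N(X)$ count the eigenvalues of $M(X)$ in $[-\eta,\eta]$. Each contributes at least $1/(2\eta)$ to $\operatorname{Im}\operatorname{tr}R$. Hence $\mathbb EN\le4\sqrt6\,\eta m<10\eta m$, and

$$\Pr\{N>40\eta m\}\le1/4.$$

*Step 3: isoperimetry.* Consider the set of $X_0$ with $n_+(X_0^THX_0)\le\mu$ and $N(X_0)\le40\eta m$. It has probability at least $1/4$. By Gaussian isoperimetry, except with probability $e^{-t^2/2}$, it contains a point $X_0$ with

$$\|X-X_0\|_F\le\frac{t+1}{\sqrt m}\le\frac{2t}{\sqrt m}.$$

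Put $E=M(X)-M(X_0)$. Its positive eigenvalues are singular values of $X-X_0$, so at most $4t^2/(m\eta^2)$ of them exceed $\eta$. By (a),

$$n_+(M(X))\le n_+(M(X_0)+\eta I)+n_+(E-\eta I)\le n_+(M(X_0))+40\eta m+\frac{4t^2}{m\eta^2}.$$

The last two terms sum to $44(mt^2)^{1/3}$, and (7) gives the upper tail.

For the lower tail, use the set with $n_+(X_0^THX_0)\ge\mu$ and $N(X_0)\le40\eta m$, together with

$$n_+(M(X_0)-\eta I)\le n_+(M(X))+n_+(-E-\eta I).\qquad∎$$

We do not need to compute the median, because Lemma 1 locates it.

*Proof of Theorem 2.* For each $m$, consider the at most $2n$ thresholds $\theta=\ell_i\pm\delta$ and $\theta=s_i\pm\delta$. Take $\delta>0$ small enough that they are positive and avoid the $\lambda_i$ and the roots of $P$.

Each of $B_\theta$ and $C_\theta^{-1}$ has the form $U^THU$, with $H$ fixed and nonsingular. For fixed $J$, the columns $U(:,J)$ are distributed as an orthonormalization of $X$. Thus $(U^THU)_J$ has the same inertia law as $X^THX$, and it is almost surely nonsingular. By (b),

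$$n_+((C_\theta)_{J^c})=n_+(C_\theta)-n_+((C_\theta^{-1})_J).$$

Lemma 3 therefore applies to both counts in (4). Use the first count at the thresholds $\ell_i\pm\delta$ and the second at $s_i\pm\delta$. Take $t^2=8m\log(en/m)$.

Since $\binom nm\le(en/m)^m$ and $(en/m)^m\ge en$, the total failure probability is at most

$$\sum_{m<n}4n\,(en/m)^{-3m}<\frac1n.$$

Outside this event, the counts of any two pivot sets at the same threshold differ by at most $\Delta$. By Lemma 1, the root count of Lemma 2 lies between the smallest and the largest of them. So every pivot set has a count within $\Delta$ of the root count.

For example, at $\theta=\ell_{j-\Delta}+\delta$ the root count is at most $j-\Delta-1$. Every $J$ then has count at most $j-1$, so $\sigma_j^2(L_J)\le\ell_{j-\Delta}+\delta$. The other three inequalities in (6) follow in the same way, each with slack $\delta$. The events that all four hold with slack $\delta$ decrease as $\delta\downarrow0$. Their intersection is (6). ∎

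**Corollary 1 (Gaussian sketches).** *Let $A$ be any matrix with spectrum $\Lambda$, and let $\Omega\in\mathbb R^{n\times m}$ be standard Gaussian. With probability at least $1-1/n$, the nonzero eigenvalues of $\widehat A=A\Omega(\Omega^TA\Omega)^{-1}\Omega^TA$ and of $A-\widehat A$ satisfy the respective bounds in (6).*

*Proof.* The matrix $\widehat A$ depends only on the range of $\Omega$, which is uniformly distributed. These eigenvalues therefore have the same law as in Theorem 2 for one fixed $J$. ∎

Volume sampling of $m$ pivots has expected trace error $\mathcal E_m=(m+1)e_{m+1}(A)/e_m(A)$ [3], [4].

**Corollary 2 (trace error).** *For every spectrum, there is a matrix $A$ with that spectrum such that, whenever $|J|=m$ and $\Delta\le r<n-m$,*

$$\operatorname{tr}S_J\ge\Big(1-\frac{\Delta}{r+1}\Big)\mathcal E_{m+r}.$$

*Proof.* The two leading coefficients of $Q$ give $\mathcal E_m=\sum_js_j$. Using (5) and differentiating $r$ more times gives $\mathcal E_{m+r}=(r+1)e_{r+1}(s)/e_r(s)$.

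Every set of $r+1$ indices contains at least $r+1-\Delta$ indices larger than $\Delta$. As in [4], it follows that

$$(r+1-\Delta)\,e_{r+1}(s)\le e_r(s)\sum_{j>\Delta}s_j.$$

For a matrix satisfying (6), the last sum is at most $\operatorname{tr}S_J$. ∎

When $\log n=o(m)$, we can take $\Delta\ll r\ll m$. In the worst case over eigenvectors, volume sampling is then optimal up to factors $1+o(1)$ in the error and the number of pivots.

### C. A column-norm sweep and the optimal 2-norm error

The algorithm of [1] selects pivots from estimated column norms of the Schur complement. Algorithm 2 compares a squared column norm with a diagonal entry, after a rational transformation of $A$.

**Algorithm 2: Column-norm sweep**

> **Inputs:** $A$; tolerance $\theta>0$; parameter $0<v<1$.
>
> **Initialize:** $G=A(v\theta I+(1-v)A)^{-1}$ and $J=\emptyset$.
>
> **For** $i=1,\dots,n$:
> 1. Set $g=G(i,i)$ and $z=G(i+1{:}n,i)$.
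> 2. If $g^2+\|z\|_2^2\ge g$, add $i$ to $J$ and set $d=g$. Otherwise set $d=g-1$.
> 3. Subtract $zz^T/d$ from $G(i+1{:}n,i+1{:}n)$.
>
> **Output:** $J$.

**Theorem 3.** *Algorithm 2 returns a set $J$ with*

$$\|S_J\|_2<\theta,\qquad |J|\le\sum_i\frac{\lambda_i}{v\theta+(1-v)\lambda_i}.$$

*Hence $\lfloor D(\theta)\rfloor$ pivots suffice. In particular, for $1\le k\le m$, some $m$ pivots give*

$$\|S_J\|_2\le\frac{T_k}{(\sqrt{m+1}-\sqrt k)^2}.\tag{9}$$

*Proof.* A rejection forces $g<1$. An acceptance takes a Schur complement, and a rejection adds a positive semidefinite matrix to a principal submatrix. The trailing block therefore stays positive definite.

Consider $|J|$ plus the trace of the trailing block. An acceptance changes this quantity by

$$1-g-\|z\|_2^2/g\le0,$$

and a rejection changes it by

$$-g+\|z\|_2^2/(1-g)<0.$$

This proves the bound on $|J|$.

Now let $G$ denote the initial matrix, and let $Z$ be the diagonal indicator of $J^c$. The sweep is Gaussian elimination on $G-Z$. Its pivots are positive on $J$ and negative on $J^c$. Since $G_J\succ0$, fact (b) shows that the Schur complement of $G_J$ in $G$ is $\prec I$. Equivalently, $(G^{-1})_{J^c}\succ I$. Because $G^{-1}=v\theta A^{-1}+(1-v)I$, this says $S_J\prec\theta I$.

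For (9), take $a=\sqrt{m+1}-\sqrt k$, $\theta=T_k/a^2$ and $v=a/\sqrt{m+1}$. Then

$$|J|<\frac k{1-v}+\frac{T_k}{v\theta}=m+1.$$

Adding further pivots cannot increase $\|S_J\|_2$. ∎

Remarks:

(1) The quantity $D(\theta)$ lies between the effective dimension $\sum_i\lambda_i/(\lambda_i+\theta)$ and twice that number.

(2) The elimination with pivot $g$ or $g-1$ is the one in Poulson's sampler for determinantal processes [19]. Here the choice is deterministic, and $G$ may have eigenvalues above $1$. The proof is related to the barrier arguments of [9], [10], [20], which can also be used to prove existence.

**Complexity analysis:** The cost is one linear solve with $n$ right-hand sides and one elimination, so it is $O(n^3)$. Each decision uses only the current column. The sweep can therefore be blocked and made left-looking.

**Theorem 4.** *Consider a sequence of spectra and tolerances such that $D=D(\theta)\to\infty$ and $\log n=o(D)$. Assume that $\lambda_j/\theta\to\infty$ for every index sequence $j=o(D)$. Fix $0<\varepsilon<1$. With probability tending to one, the matrix $A=U^T\Lambda U$ of Theorem 2 satisfies*

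$$\|S_J\|_2>(1-\varepsilon)\theta\qquad\text{for all } |J|\le(1-\varepsilon)D.$$

*Proof.* Scale so that $\theta=1$, and put $m=\lfloor(1-\varepsilon)D\rfloor$. Then $\Delta=o(m)$. Also $D\le n$, so $n-m>\Delta$ eventually. By (6), it suffices to show that eventually $s_{\Delta+1}>1-\varepsilon$. Suppose this fails along a subsequence.

*Step 1: a relation between $p$ and $p^{(m)}$.* With $p$ as in (5), let

$$\Phi_r(b)=\sum_y\frac1{y-b},$$

where $y$ runs over the roots of $p^{(r)}$. For $b<0$,

$$\Phi_r(b)-\Phi_{r+1}(b)=\frac{\Phi_r'(b)}{\Phi_r(b)}\in\Big(0,\frac1{|b|}\Big].\tag{10}$$

Fix $b<0$ and put $\phi=\Phi_m(b)$. There are points $b_0<\dots<b_m=b$ with $\Phi_r(b_r)=\phi$. Write $\delta=b_{r+1}-b_r$.

Comparing terms, the difference $\Phi_r(b_{r+1})-\Phi_r(b_r)$ lies between $\delta\Phi_r'(b_{r+1})\,|b|/(|b|+\delta)$ and $\delta\Phi_r'(b_{r+1})$. By (10), it also equals $\Phi_r'(b_{r+1})/\Phi_r(b_{r+1})$, and

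$$\phi\le\Phi_r(b_{r+1})\le\phi+1/|b|.$$

These estimates give $|\phi\delta-1|\le\delta/|b|$. Summing over $r$ yields

$$\Big|\phi-\frac m{b-b_0}\Big|\le\frac1{|b|},\qquad \Phi_0(b_0)=\phi.\tag{11}$$

*Step 2: passage to the limit.* Place mass $1/(m(1+y))$ at each root $y$ of $p$. Do the same for the roots of $p^{(m)}$, omitting the $\Delta$ smallest. Both measures have total mass at most $\Phi_0(-1)/m\le D/m$.

Along a further subsequence, they converge weakly on the compact interval $[0,\infty]$ to measures $\pi_0$ and $\pi_1$. By our supposition, $\pi_1$ is supported on $[y_*,\infty]$, where $y_*=1/(1-\varepsilon)>1$. Define

$$F_i(z)=\int\frac{1+y}{y-z}\,d\pi_i(y),$$

where the integrand equals $1$ at $y=\infty$. Then $\Phi_0/m\to F_0$ and $\Phi_m/m\to F_1$, locally uniformly on the negative axis.

Substituting $b=-(1-v)/v$ in (2) gives $D=\inf_{b<0}(1-b)\Phi_0(b)$. Hence

$$(1-b)F_0(b)\ge y_*\qquad(b<0).\tag{12}$$

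If $\pi_1=0$, then (10) gives $F_0(b)\le1/|b|$, which contradicts (12) as $b\to-\infty$. So $F_1$ is positive, nondecreasing and analytic on $(-\infty,y_*)$. On this interval, the function

$$\omega(b)=b-1/F_1(b)$$

is analytic, with $\omega'\ge1$. By (11), $F_0(\omega(b))=F_1(b)$ for $b<0$. By analytic continuation, this identity holds as long as $\omega(b)<0$.

*Step 3: the contradiction.* If $\omega(1)<0$, then $(1-\omega(1))F_0(\omega(1))=1$, contrary to (12).

Otherwise, $\omega$ vanishes at a point of $(-\infty,1]$. Then $F_1\circ\omega^{-1}$ extends $F_0$ analytically to a disc around $0$, with real values on the real axis. By Stieltjes inversion, $\pi_0$ has no mass in some interval $[0,2a)$ with $a>0$. Thus only $o(m)$ of the numbers $1/\lambda_i$ lie in $[0,a]$. This contradicts the assumption on $\lambda_j/\theta$. ∎

We will use one simple observation when applying Theorem 4. The sum in (2) is convex in $v$. If its rescalings converge pointwise to a function that tends to infinity at both endpoints, then their infima converge to its minimum.

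### D. The optimal spectrum-revealing factor

We now take the worst case over spectra as well. For $1\le k\le m<n$, define

$$\kappa=\max_{\substack{V\in\mathbb R^{n\times k}\\V^TV=I}}\ \min_{|J|=m}\ \frac1{\sigma_k(V(J,:))}.$$

For $m=k$, it is classical that $\kappa^2\le1+k(n-k)$ [21], [22].

**Theorem 5.** *Every $A$ has one set $J$ of $m$ pivots such that*

$$\|S_J\|_2\le\kappa^2\lambda_{k+1},\qquad \sigma_j^2(L_J)\ge\frac{2\lambda_j}{1+\kappa}\quad\text{for all } j\le k.$$

*Neither factor can be improved. Moreover,*

$$\kappa\le\frac{\sqrt{n-k}}{\sqrt{m+1}-\sqrt k}.$$

*If $k/m\to\alpha\in(0,1)$, $m=o(n)$ and $\log n=o(m)$, then $\kappa\sim\sqrt n/(\sqrt m-\sqrt k)$.*

The norm bound is classical [21]. The point of the theorem is that the singular values lose a factor of order $\kappa$ only, rather than $\kappa^2$.

*Proof.* For $V$ with orthonormal columns, write $\gamma_J=\sigma_k^2(V(J,:))$. Let $V$ hold the leading $k$ eigenvectors of $A$, and choose $J$ with $\gamma_J\ge\kappa^{-2}$. We have $A^{-1}\succeq(I-VV^T)/\lambda_{k+1}$, and the smallest eigenvalue of $(I-VV^T)_{J^c}$ is $\gamma_J$. This gives the norm bound.

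Let $V_j$ be the first $j$ columns of $V$, so that $\sigma_j(V_j(J,:))\ge1/\kappa$. For $0<\theta<2\lambda_j/(1+\kappa)$,

$$B_\theta=\Big(A-\frac\theta2I\Big)^2-\frac{\theta^2}4I\ \succeq\ \Big(\lambda_j-\frac\theta2\Big)^2V_jV_j^T-\frac{\theta^2}4I.\tag{13}$$

The $J$ block of the right side has $j$ positive eigenvalues. By (4), $\sigma_j^2(L_J)>\theta$.

For sharpness, take an extremal $V$, and put

$$\theta=\frac2{1+\kappa},\qquad A=VV^T+\frac\theta2(I-VV^T).$$

Then $\lambda_k=1$, and (13) is an equality for $j=k$. No $m\times m$ principal block has $k$ positive eigenvalues, so $\sigma_k^2(L_J)\le\theta$ for every $J$.

Next consider $A=I+(a-1)VV^T$ with $a>1$. For this matrix,

$$\frac1{\|S_J\|_2}=\gamma_J+\frac{1-\gamma_J}a.\tag{14}$$

Letting $a\to\infty$ shows that the factor $\kappa^2$ is sharp. Combining the same limit with (9), where $T_k=n-k$, gives the upper bound on $\kappa$.

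Finally, fix a small $\varepsilon>0$ and set

$$a=n^2,\qquad w=(1-2\varepsilon)^{-1/2}-\sqrt\alpha,\qquad \theta=\frac n{mw^2}.$$

The sum in (2), divided by $m$, tends to $\alpha/(1-v)+w^2/v$. Hence $D/m\to1/(1-2\varepsilon)$. Theorem 4 and (14) give a $V$ with $1/\gamma_J>(1-\varepsilon)\theta$ for all $|J|=m$. Letting $\varepsilon\to0$ proves the asymptotic formula. ∎

## IV. Examples

### A. Polynomial decay

Suppose $\lambda_j\le j^{-\beta}$ with $\beta>1$. Set

$$K_\beta=(\beta-1)^{1-\beta}\Big(\frac\pi{\sin(\pi/\beta)}\Big)^\beta.$$

The sum in (2) is less than

$$\int_0^\infty\frac{dx}{v\theta x^\beta+1-v}=\frac{\pi\,\theta^{-1/\beta}}{\beta\sin(\pi/\beta)}\,v^{-1/\beta}(1-v)^{1/\beta-1}.$$

The right side is smallest at $v=1/\beta$, where it equals $(K_\beta/\theta)^{1/\beta}$. Algorithm 2 therefore finds at most $m$ pivots with

$$\|S_J\|_2\le K_\beta\,(m+1)^{-\beta}.$$

Now let $\lambda_j=j^{-\beta}$, with $n/m\to\infty$ and $\log n=o(m)$. For $\theta$ of order $m^{-\beta}$, the sum is asymptotic to the integral. Theorem 4 then gives

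$$\max_A\min_{|J|=m}\|S_J\|_2\sim K_\beta\,m^{-\beta}.$$

For $\beta=2$, the best guarantee with $m$ pivots is thus asymptotically $\pi^2$ times the best rank-$m$ error.

### B. A matrix on which maximal volume loses

Let $A=I_k\oplus((1-\delta)\mathbf 1\mathbf 1^T+\delta I_{n-k})$ for a small $\delta>0$. The first $k$ pivots have maximal volume and satisfy the SRCH conditions of [1]. Yet they give $\sigma_1^2(L)=1$, while $\lambda_1\to n-k$ as $\delta\to0$. So for $k\ll n$, the factor of order $\sqrt{kn}$ in Theorem 5 cannot be obtained from those conditions.

### C. The pivots in Theorem 1 depend on the index

Let $A$ be the direct sum of two copies of $\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$, and let $m=2$. Then $P(x)=22x^2-104x+118$, so $\ell_1\approx2.84$ and $\ell_2\approx1.89$.

Two pivots in the same block reveal the eigenvalues $(3,1)$. Pivots in different blocks reveal $(2.5,2.5)$. Each root is matched by some pivot set, but no set matches both.

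## V. Conclusion

For every spectrum, the roots of $P$ and $Q$ describe what Cholesky pivots can guarantee, and random eigenvectors are the worst case up to the shift $\Delta$. This yields the asymptotically optimal trace error, the pivot count $D(\theta)$, and the optimal spectrum-revealing factor with proportional oversampling.

Two limitations remain. First, the algorithms here read the whole matrix, as SRCH does. Second, the shift $\Delta$ prevents Theorem 2 from resolving the case $j=m=k$. Theorem 5 reduces that case exactly to the value of $\kappa$. The conjecture of [22] that $\kappa\le\sqrt n$ in this case remains open [23].
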